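\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\sT}{\mathcal T}
\newcommand{\sB}{\mathcal B}
\newcommand{\sG}{\mathcal G}
\newcommand{\sX}{\mathcal X}
\newcommand{\U}{\mathbb U}
\newcommand{\K}{\mathbb K}
\newcommand{\bH}{\mathbf H}
\newcommand{\oA}{\mathsf A}
\newcommand{\oC}{\mathsf C}
\newcommand{\oS}{\mathsf S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
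\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\diag}{diag}

\title[Critical points reachable by local algorithms]{Regular Critical Points Reachable by Local Algorithms in Random Tensors with Multiple Correlated Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{random tensor theory, multi-spiked tensor PCA, low-rank approximation, critical points, query complexity}

\begin{document}

\begin{abstract}
We study the rank-$r$ least-squares fit of a symmetric Gaussian tensor of order $d\ge3$ and dimension $N$, deformed by correlated spikes. The ranks, weights and correlations are arbitrary but fixed. Qi and Decurninge proposed a finite system of equations for the summary statistics of the critical points of this problem, but not all critical points obey it. We prove that the system, with its resolvent term corrected, describes exactly the regular critical points that local algorithms can find. Regularity is a spectral gap condition on the bulk of the Hessian. A local algorithm is any adaptive procedure that reads the tensor through contractions with $d-1$ vectors, and it may know the spikes. Every regular solution of the system is reached to accuracy $\delta$ with $O(\log(1/\delta))$ contractions from a suitable warm start. Every other regular value of the statistics needs at least order $N$ contractions. Each nondegenerate solution corresponds to a single exact critical point, the same for all algorithms. We deduce the sharp threshold for finding a regular critical point when $r=1$, an explicit lower bound on this threshold for every $r$, and estimators of the alignments that are valid at the regular critical points found by any local optimizer using $o(N)$ contractions.
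\end{abstract}

\maketitle

\section{Introduction}

Multiway data in statistics and signal processing are often modelled as a few rank-one terms observed in noise. In the symmetric case this is the \emph{multi-spiked tensor model}
\begin{equation}\label{eq:model}
\sT=\sB+\sG,\qquad \sB=\sum_{i=1}^k\beta_iu_i^{\otimes d},\qquad \sG=\frac1{\sqrt N}\sX,
\end{equation}
where $u_1,\dots,u_k\in\R^N$ are unit vectors and $\sX$ is a symmetric Gaussian tensor. The case $k=1$ is tensor PCA \cite{MR14}. Fitting $r$ terms by maximum likelihood means solving
\begin{equation}\label{eq:opt}
\min_{\gamma_j\in\R,\ \|v_j\|=1}\ \Big\|\sT-\sum_{j=1}^r\gamma_jv_j^{\otimes d}\Big\|.
\end{equation}
In practice one runs a local method, which returns at best a critical point. Qi and Decurninge \cite{QD25} therefore proposed to study the phase transition for \emph{finding critical points} of \eqref{eq:opt}, together with the alignments between these points and the spikes. They considered sequences of critical points whose summary statistics converge and satisfy a spectral gap condition. Using Stein's lemma, they obtained a finite system of equations for the limits.

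It has not been clear which critical points such equations describe. Stein's lemma requires a critical point that depends smoothly on the noise, whereas the landscape has exponentially many critical points and a selection among them may jump. Even for one weak spike, the maximum likelihood estimator has convergent statistics, satisfies the gap condition, and violates the equations (see Section~\ref{sec:results}). On the other hand, the experiments in \cite{QD25} show computed critical points following the predictions.

We show that the distinction is computational. Among critical points with a spectral gap, the equations single out those that can be found by local exploration of the tensor.

\subsection{Related work}

The random matrix approach to spiked tensors was introduced by Goulart, Couillet and Comon \cite{GCC22}. It was extended to asymmetric tensors in \cite{SGC24}, to deflation in \cite{SGG23}, and to problem \eqref{eq:opt} in \cite{QD25}. In \cite{GCC22} and \cite{QD25} a convergent sequence of critical points is assumed, and \cite{GCC22} points out the difficulty of identifying one. For $k=r=1$, the global optimum is described in \cite{JLM20} and the expected number of critical points in \cite{BMMN19}. Stochastic gradient descent for several orthogonal spikes is analysed in \cite{BGP24}.

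The closest result on the algorithmic side is due to Huang and Sellke \cite{HS25}, who address the prediction that efficient algorithms cannot find stable local optima of spin glasses. For spherical models without a signal or external field, they prove it for Langevin dynamics run for a time independent of $N$. They leave broader classes of algorithms open. In our planted setting some stable optima can be found, and the problem is to identify them.

Our proofs use Gaussian conditioning, as in the theory of approximate message passing \cite{Bol14,BM11,EMS21} and in lower bounds for adaptive matrix--vector queries \cite{SER18}. Reductions of general first-order methods to message passing, for a bounded number of iterations, appear in \cite{CMW20,MW22}. Contraction queries for recovering one spike of diverging strength are studied in \cite{Opt26}. Starting a message passing iteration at the fixed point of its state evolution is Bolthausen's device \cite{Bol14}. Its link with critical points of spherical models appears in \cite{SKUZ19,HS23}.

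\subsection{Contributions}

We fix $d\ge3$, the numbers $k$ and $r$, the weights and the correlations of the spikes. We call a point \emph{regular} if the tensors $v_j^{\otimes(d-1)}$ are linearly independent and zero lies outside the limiting bulk spectrum of the Hessian. Our algorithms read $\sT$ through contractions with $d-1$ vectors. They may use unlimited computation and any information about the spikes. We prove the following.
\begin{enumerate}
\item Every regular approximate critical point found with $n\le cN$ contractions satisfies the system \eqref{eq:system}, up to a constant times its residual plus $\sqrt{n/N}$ (Theorem~\ref{thm:main}). This is the system of \cite{QD25} with a corrected resolvent. We assume no convergence of the statistics and no continuity of the algorithm.
\item Conversely, every regular solution is reached to accuracy $\delta$ with $O(\log(1/\delta))$ contractions, from a warm start that has the prescribed alignments and is independent of the noise. Thus every regular value of the statistics costs either a bounded number of contractions or at least order $N$ (Theorem~\ref{thm:dichotomy}).
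\item A nondegenerate solution determines one exact critical point, and it is the only one with these statistics that an algorithm can find with $cN$ contractions. An explicit function of the statistics decides whether it is a local minimum (Theorem~\ref{thm:exact}). For such solutions this provides the sequence assumed in \cite{GCC22,QD25}.
\item For $r=1$, a regular solution exists if and only if the spectral norm of $\sB$ exceeds an explicit constant $\beta_*$. For every $r$, none exists if the norm of the unfolding of $\sB$ is at most $\beta_*$ (Theorem~\ref{thm:threshold}).
\end{enumerate}

The main step is deterministic. On the explored subspace, the critical point equation says that a certain defect is annihilated by $\Id-\oC^*$. Regularity makes $\oC$ a strict contraction apart from a term of bounded rank. The order in which the algorithm explores the space makes $\oC$ strictly triangular. These two properties bound $(\Id-\oC)^{-1}$ independently of the number of steps. The argument is a quantitative version of the classical fact that compact operators of Volterra type are quasinilpotent \cite{Rin62}.

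We do not classify the reachable critical points that are not regular. For $r\ge2$ we do not prove that the existence of a solution is monotone in the signal strength.

\subsection{Organization}

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:setting} defines local algorithms. Section~\ref{sec:spectrum} describes the spectrum of the Hessian. The main results are stated in Section~\ref{sec:align} and applied to inference in Section~\ref{sec:inference}. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Calligraphic letters denote tensors, $\langle\cdot,\cdot\rangle$ denotes contraction, and $\odot$ is the Hadamard product. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The norm $\|\cdot\|_{\rm op}$ is the operator norm of a linear map or the spectral norm of a tensor. We write $y_1\vee\dots\vee y_p$ for the orthogonal projection of $y_1\otimes\dots\otimes y_p$ onto the symmetric tensors $\Sym^p\R^N$, and abbreviate $v^{\otimes p}$ to $v^p$. For $V=[v_1,\dots,v_r]$, the matrix $\sT[V]$ has columns $\langle\sT,v_j^{d-1}\rangle$. The orthogonal projection onto a subspace $E$ is $P_E$, and $D_\gamma=\diag(\gamma_1,\dots,\gamma_r)$.

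Constants $c,C>0$, and those implicit in $O(\cdot)$, never depend on $N$ or on the algorithm. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cN}$ for all large $N$.

\subsection{Random matrix theory tools}\label{sec:rmt}

Let $\Gamma$ and $\Sigma\succeq0$ be real symmetric $r\times r$ matrices. Apply $\Sigma^{1/2}$ to $r$ free standard semicircular elements of a $C^*$-algebra with faithful trace $\varphi$, and call the result $(s_1,\dots,s_r)$. The operator
\begin{equation}\label{eq:H}
\bH=\Gamma\otimes1-\diag(s_1,\dots,s_r)
\end{equation}
is self-adjoint and norm-continuous in $(\Gamma,\Sigma)$. We use two standard facts \cite{AGZ10,MS17}.
\begin{enumerate}
\item For $z\notin\Spec\bH$, the matrix $Z(z)=(\mathrm{id}\otimes\varphi)(\bH-z)^{-1}$ satisfies
\begin{equation}\label{eq:dyson}
Z(z)\big(\Gamma-z\Id-\Sigma\odot Z(z)\big)=\Id .
\end{equation}
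\item Replace the free semicircular elements by independent normalized GOE matrices of size $N$. The mean empirical spectral measure converges to the spectral distribution of $\bH$, whose support is $\Spec\bH$. For bounded $\Sigma$, the integral of a $1$-Lipschitz function against the empirical measure deviates from its mean by more than $\eta$ with probability at most $2e^{-c\eta^2N^2}$.
\end{enumerate}

\subsection{Gaussian calculations}\label{sec:gauss}

As in \cite{QD25}, $\sX$ is the standard Gaussian vector of $\Sym^d\R^N$. Suppose that we reveal its projections onto an increasing sequence of subspaces, each chosen as a function of the earlier observations. By induction, the projection onto the orthogonal complement of the last subspace is conditionally still standard Gaussian.

\begin{lemma}\label{lem:net}
Let $f$ be a random multilinear form in at most $2d$ vectors of $\R^n$. Suppose that $\mathbb P(|f|>s)\le2e^{-cNs^2}$ for $s\le1$ at each fixed tuple of unit vectors. If $1\le n\le c'N$, then $\|f\|_{\rm op}\le C\sqrt{n/N}$ with probability at least $1-e^{-n}/3$.
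\end{lemma}
\begin{proof}
The unit sphere has a $1/(4d)$-net of size at most $(1+8d)^n$. The norm of $f$ is at most twice its maximum over tuples from the net. Apply a union bound.
\end{proof}

The same argument with $n=N$ shows that $\|\sG\|_{\rm op}\le C$ w.o.p.

\section{General setting}\label{sec:setting}

Throughout, $d\ge3$, $k$, $r$, the weights $\beta_i$ and the Gram matrix $R_{uu}=(\langle u_i,u_j\rangle)$ do not depend on $N$. We may thus identify $\U=\operatorname{span}(u_1,\dots,u_k)$ with a fixed Euclidean space, and $\sB$ with a fixed tensor on it. We require neither $r=k$ nor linear independence of the spikes.

A \emph{point} is $x=(\gamma,V)\in\R^r\times(\mathbb S^{N-1})^r$. Its \emph{summary statistics} are
\[
\theta(x)=(\gamma,R,M),\qquad R=V^\top V,\qquad M=P_\U V\in\U^r.
\]
The matrix $M$ carries the same information as the alignments $R_{uv}=(\langle u_i,v_j\rangle)$. In general, $\theta$ denotes a triple $(\gamma,R,M)$ in which $R\succeq0$ has unit diagonal.

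Problem \eqref{eq:opt} is the minimization of
\[
L(x)=\tfrac12\gamma^\top R^{\odot d}\gamma-\sum_{j}\gamma_j\langle\sT,v_j^d\rangle .
\]
Its Karush--Kuhn--Tucker equations \cite[Proposition~3.1]{QD25} are $F(x)=0$, where
\begin{equation}\label{eq:F}
F(x)=\sT[V]-VD_\gamma R^{\odot(d-1)}.
\end{equation}
We call $x$ \emph{critical} if $F(x)=0$. When the $|\gamma_j|$ are bounded above and away from zero, $\|F(x)\|$ is comparable to the norm of the Riemannian gradient of $L$. We write $\nabla^2L$ for the Riemannian Hessian.

\begin{definition}\label{def:local}
A \emph{local algorithm of size $n$} produces subspaces
\[
\U\subseteq E_0\subseteq E_1\subseteq\dots\subseteq E_\ell=E\subseteq\R^N
\]
of nonrandom dimensions, with $\dim E=n$. Set $E_{-1}=\{0\}$. Each $E_t$ is a measurable function of a random seed independent of $\sX$, of the earlier subspaces, and of the vectors
\[
\langle\sT,y_1\otimes\dots\otimes y_{d-1}\rangle\in\R^N,\qquad y_1,\dots,y_{d-1}\in E_{t-1}.
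\]
These functions may depend on $\sB$. A point $(\gamma,V)$ is \emph{explored} if the columns of $V$ lie in $E$.
\end{definition}

The output of any procedure that computes $m$ adaptive contractions is explored by a local algorithm of size $(d-1)m+r+k$. This covers gradient descent with momentum or noise, power iteration, alternating least squares, methods based on Hessian--vector products, the iteration of \cite[Section~5.2]{QD25}, and restarts of all of these. The initialization may be correlated with the spikes in any way, provided it is independent of the noise.

We use two operations on algorithms. We can \emph{pad} an algorithm to a larger size by adding arbitrary vectors. We can also \emph{merge} algorithms of sizes $n$ and $n'$ into one of size $n+n'$, which explores the points explored by either and whose space $E_0$ contains both initial spaces.

\section{Asymptotic spectrum of the Hessian}\label{sec:spectrum}

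For a pair $(\gamma,R)$, put
\[
\oS[Y]=\frac{d-1}{d}R^{\odot(d-2)}\odot Y,\qquad \Gamma=D_\gamma R^{\odot(d-1)}D_\gamma,\qquad \Sigma=\oS[\gamma\gamma^\top],
\]
and let $\bH=\bH(\gamma,R)$ be the operator \eqref{eq:H}. It describes the bulk of the Hessian at all points simultaneously.

\begin{proposition}\label{prop:bulk}
Fix $\bar\gamma,\eta>0$. W.o.p., for every point $x$ with $\|\gamma\|\le\bar\gamma$, every element of $\Spec(d\bH)$ lies within $\eta+d\bar\gamma\|F(x)\|$ of an eigenvalue of $\nabla^2L(x)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:bulk}.
\end{proof}

\begin{definition}
The pair $(\gamma,R)$ is \emph{regular} if $R^{\odot(d-1)}$ and $\bH$ are invertible. A triple $\theta$ or a point $x$ is regular if its pair is. In that case we set
\[
\chi=\chi(\gamma,R)=D_\gamma Z(0).
\]
\end{definition}

Regularity is an open condition on quantities that the statistician observes. By Proposition~\ref{prop:bulk}, it holds w.o.p.\ at every critical point with bounded weights, invertible $R^{\odot(d-1)}$ and uniformly invertible Hessian. It also allows outlying eigenvalues of the Hessian near zero. For $r=1$ it means $|\gamma|>2\sqrt{(d-1)/d}$.

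\begin{lemma}\label{lem:chi}
On the regular set, $\chi$ is real, invertible and smooth, and
\begin{equation}\label{eq:chi}
\chi^{-1}+\oS[\chi]=D_\gamma R^{\odot(d-1)}.
\end{equation}
Moreover, there are $\Omega\succ0$ and $\rho<1$, continuous in $(\gamma,R)$, such that
\begin{equation}\label{eq:stable}
\chi^\top\oS[\Omega]\chi\preceq\rho\,\Omega .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chi}.
\end{proof}

\begin{remark}\label{rem:QD}
The analysis in \cite{QD25} uses a matrix $\flat(\sT)$ similar to $\gamma_r(\Gamma^{-1}\otimes\Id)\diag(\gamma_j\langle\sT,v_j^{d-2}\rangle)$. The requirement that $|\gamma_r|/(d-1)$ exceed the edge of its limiting spectrum is $\bH\succ0$, so it implies regularity. In the notation of that paper, $\chi=-G(\frac{\gamma_r}{d-1})W_r/(d-1)$, where $G$ is the limit of the block traces of the resolvent.

The closed formula for $G$ in \cite[Theorem~4.2]{QD25} corresponds to \eqref{eq:chi} without the factor $R^{\odot(d-2)}$ in $\oS$. This factor is needed, because the contractions of the noise with $v_i^{d-2}$ and $v_j^{d-2}$ have correlation $R_{ij}^{d-2}$. The two formulas agree when $R=\Id$.
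\end{remark}

\section{Limiting alignments}\label{sec:align}

\subsection{Asymptotic results}\label{sec:results}

For a regular triple $\theta=(\gamma,R,M)$, consider the system
\begin{equation}\label{eq:system}
M=\sB[M]\chi,\qquad R=M^\top M+\frac1d\chi^\top R^{\odot(d-1)}\chi .
\end{equation}
Let $\Psi(\theta)$ be the pair of differences between the left and right sides. A \emph{solution} is a regular triple with $\Psi(\theta)=0$. Every solution has $R\succ M^\top M$. There are as many equations as unknowns, and we call a solution \emph{nondegenerate} if the Jacobian of $\Psi$ is invertible there. In terms of the alignments, \eqref{eq:system} reads
\[
R_{uu}D_\beta R_{uv}^{\odot(d-1)}=R_{uv}\chi^{-1},\qquad
R_{uv}^\top D_\beta R_{uv}^{\odot(d-1)}=R\chi^{-1}-\frac1d\chi^\top R^{\odot(d-1)}.
\]
This is the system of \cite[Theorem~5.2]{QD25}, with the correction of Remark~\ref{rem:QD}.

Our first theorem shows that explored regular critical points obey the system and are determined by their statistics.

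\begin{theorem}\label{thm:main}
Let $\K$ be a compact set of regular pairs. There are $c,C>0$ with the following property. For every local algorithm of size $n\le cN$, with probability at least $1-e^{-n}$, all explored points $x,x'$ whose pairs lie in $\K$ satisfy
\begin{align}
\|\Psi(\theta(x))\|&\le C\Big(\|F(x)\|+\sqrt{n/N}\Big),\label{eq:main1}\\
\|x-x'\|&\le C\Big(\|\theta(x)-\theta(x')\|+\|F(x)\|+\|F(x')\|+\sqrt{n/N}\Big).\label{eq:main2}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For the converse, let $\theta$ be a solution and let $\Xi$ be a deterministic $N\times r$ matrix with orthonormal columns in $\U^\perp$. Starting from $V^0=M+\Xi(R-M^\top M)^{1/2}$ and $V^{-1}=0$, iterate
\begin{equation}\label{eq:amp}
V^{t+1}=\big(\sT[V^t]-V^{t-1}K_t\big)\chi,\qquad K_t=\frac{d-1}d\big((V^{t-1})^\top V^t\big)^{\odot(d-2)}\odot\chi .
\end{equation}
The spike vectors are used only to form $V^0$. Let $x^t$ consist of $\gamma$ and the normalized columns of $V^t$. We say that a point $x$ \emph{realizes $\theta$ to accuracy $\delta$} if $\|F(x)\|+\|\theta(x)-\theta\|\le\delta$.

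\begin{theorem}\label{thm:dichotomy}
Let $\theta$ be a regular triple.
\begin{enumerate}
\item If $\Psi(\theta)=0$, there is $C$ such that, for every $\delta\in(0,1/2)$ and $t=\lceil C\log(1/\delta)\rceil$, w.o.p.\ $x^t$ realizes $\theta$ to accuracy $\delta$.
\item If $\Psi(\theta)\ne0$, there is $c>0$ such that, for every local algorithm of size at most $cN$, w.o.p.\ no explored point realizes $\theta$ to accuracy $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dichotomy}.
\end{proof}

The order $N$ in part (2) is optimal for Definition~\ref{def:local}, since an algorithm of size $N$ explores every point.

We turn to exact critical points. Writing $m_j$ for the columns of $M$, define for $R\succeq M^\top M$
\[
L_\infty(\theta)=\tfrac12\gamma^\top R^{\odot d}\gamma-\sum_j\gamma_j\langle\sB,m_j^d\rangle-\sqrt d\,\Tr\Big[\big(\Gamma^{1/2}(R-M^\top M)\Gamma^{1/2}\big)^{1/2}\Big].
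\]

\begin{theorem}\label{thm:exact}
Let $\theta$ be a nondegenerate solution. There are $c,C>0$ and a sequence of points $\hat x_\theta$, depending only on the model and on $\sX$, with the following properties.
\begin{enumerate}
\item W.o.p., $\hat x_\theta$ is critical and $\nabla^2L(\hat x_\theta)$ has no eigenvalue in $[-c,c]$. Moreover $\theta(\hat x_\theta)\to\theta$ almost surely.
\item For every local algorithm of size at most $cN$, w.o.p.\ every explored point $x$ that realizes $\theta$ to accuracy $c$ satisfies $\|x-\hat x_\theta\|\le C\|F(x)\|$.
\item If $\bH\succ0$ and $\theta$ is a local minimum of $L_\infty$, then w.o.p.\ $\hat x_\theta$ is a local minimum of $L$. Otherwise, w.o.p.\ it is not.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{corollary}\label{cor:list}
Let $\K$ be a compact set of regular pairs, and suppose that all solutions with pairs in $\K$ are nondegenerate. Then there are finitely many of them, say $\theta_1,\dots,\theta_m$. For some $c>0$ and every local algorithm of size at most $cN$, w.o.p.\ every explored critical point with pair in $\K$ is one of $\hat x_{\theta_1},\dots,\hat x_{\theta_m}$.
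\end{corollary}
\begin{proof}
The zeros of $\Psi$ in the compact set $\K\times\{\|M\|\le\sqrt r\}$ are isolated, and $\|\Psi\|$ is bounded below outside any neighbourhood of them. Pad the algorithm to size $\lfloor cN\rfloor$, and apply \eqref{eq:main1} and Theorem~\ref{thm:exact}(2).
\end{proof}

The restriction to explored points cannot be removed. It is known that $\max_{\|v\|=1}\langle\sG,v^d\rangle$ converges in probability to a constant $\mu_d>2\sqrt{(d-1)/d}$ \cite{ABC13,Sub17}. For $k=r=1$ and $\beta_1\ge0$ below the statistical threshold, the maximizer of $\langle\sT,v^d\rangle$ has limiting statistics $(\mu_d,1,0)$ \cite{JLM20}. This triple is regular and is not a solution. Such triples are realized for every signal, and they can be informative.

\begin{proposition}\label{prop:hidden}
Take a solution of rank $r-1$, or the empty triple if $r=1$. Form $\theta$ by appending a component of weight $\mu_d$, orthogonal to $\U$ and to the other components. Then $\theta$ is regular and $\Psi(\theta)\neq0$. Nevertheless, for every $\delta>0$, with probability tending to one some point realizes $\theta$ to accuracy $\delta$.
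\end{proposition}
\begin{proof}
See Appendix~\ref{app:hidden}.
\end{proof}

\subsection{Threshold for finding critical points}

Theorem~\ref{thm:dichotomy} reduces the threshold for finding regular critical points to the solvability of \eqref{eq:system}. Put
\[
\beta_*=\sqrt{\frac{(d-1)^{d-1}}{d\,(d-2)^{d-2}}},\qquad \sigma(\sB)^2=\lambda_{\max}\big(R_{uu}D_\beta R_{uu}^{\odot(d-1)}D_\beta\big).
\]
The number $\sigma(\sB)$ is the operator norm of the $N\times N^{d-1}$ unfolding of $\sB$. The constant $\beta_*$ is familiar from the one-spike landscape, where it lies strictly below the statistical threshold \cite{BMMN19,JLM20}.

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item For every $r$, there is no solution if $\sigma(\sB)\le\beta_*$. Every solution is informative, in the sense that $\lambda_{\max}(R^{-1}M^\top M)>\frac{d-2}{d-1}$.
\item For $r=1$, solutions correspond bijectively to unit vectors $e\in\U$ with $\langle\sB,e^{d-1}\rangle=\lambda e$ and $|\lambda|>\beta_*$. The solution has $M=\sqrt q\,e$, where $q$ is the root of $d\lambda^2q^{d-2}(1-q)=1$ in $(\frac{d-2}{d-1},1)$. In particular, a solution exists if and only if $\|\sB\|_{\rm op}>\beta_*$.
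\item Let $r=k$, let the spikes be linearly independent, and let all $\beta_i\ne0$. For all large $t$, the signal $t\sB$ has a nondegenerate solution, with $m_j\to u_j$ and $\gamma_j/t\to\beta_j$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

Part (1) proves, for the corrected system, the absence of solutions at small signal strength that was observed numerically in \cite[Section~5.3]{QD25}. As an example, take $d=3$ and two spikes with common weight $\beta>0$ and correlation $0.7$. There is no solution of any rank if $\beta\le0.72$. The bisector of the spikes gives a solution if $\beta\ge0.74$.

When there is no solution, local algorithms can only end at marginal minima.

\begin{corollary}
Suppose that there is no solution of rank $r$, and fix $\bar\gamma,\eta>0$. There is $c>0$ such that, for every local algorithm of size at most $cN$, w.o.p.\ every explored point with $\|\gamma\|\le\bar\gamma$, $\|F(x)\|\le c$ and $\nabla^2L(x)\succeq-c\Id$ satisfies $|\min\Spec\bH|\le\eta$.
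\end{corollary}
\begin{proof}
Proposition~\ref{prop:bulk} gives $\min\Spec\bH\ge-\eta$. Since $\Gamma=(\mathrm{id}\otimes\varphi)\bH$, the pairs with $\|\gamma\|\le\bar\gamma$ and $\bH\succeq\eta$ form a compact regular set. Over this set $\|\Psi(\theta(x))\|$ is bounded below, so \eqref{eq:main1} excludes it.
\end{proof}

\section{Summary statistics inference from computed signals}\label{sec:inference}

Given a regular output $x$, one can compute
\[
\hat Q=R-\frac1d\chi^\top R^{\odot(d-1)}\chi
\]
without knowing the number of spikes, their weights or their correlations.

\begin{corollary}
On the event of Theorem~\ref{thm:main}, every explored point with pair in $\K$ satisfies, up to errors $O(\|F(x)\|+\sqrt{n/N})$,
\[
V^\top P_\U V=\hat Q,\qquad V^\top\sB[V]=\hat Q\chi^{-1},\qquad
\Big\|\sB-\sum_j\gamma_jv_j^d\Big\|^2-\|\sB\|^2=\gamma^\top R^{\odot d}\gamma-2\Tr(D_\gamma\hat Q\chi^{-1}).
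\]
\end{corollary}
\begin{proof}
We have $V^\top P_\U V=M^\top M$ and $V^\top\sB[V]=M^\top\sB[M]$, so the first two claims follow from \eqref{eq:main1}. The third follows from the second by expanding the square.
\end{proof}

The bound is simultaneous over explored points. Hence one may run any local optimizer with restarts, using $o(N)$ contractions in total, and consistently compare the true errors of the critical points with pairs in $\K$ that it returns.

The corollary also applies when only part of the fit is regular. Suppose that $F(x)\to0$ and $\gamma_jR_{ij}^{d-1}\to0$ for $i\le s<j$. Then the first $s$ components have vanishing residual for the rank-$s$ problem, and only they need to be regular. This replaces the exact orthogonality required in \cite[Assumption~4.6]{QD25}.

\appendix

\section{Proof of Proposition~\ref{prop:bulk}}\label{app:bulk}

Let $H(x)$ be the Euclidean Hessian of $L$ compressed to the tangent space. The Euclidean gradient in $v_j$ is $-d\gamma_j$ times the $j$th column of $F$. Therefore $\|\nabla^2L(x)-H(x)\|_{\rm op}\le d\bar\gamma\|F(x)\|$.

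Fix $x$. Compress $H(x)$ further to the directions $(0,Y)$ whose columns are orthogonal to $\U$ and to all the $v_j$. This subspace has bounded codimension, and the compression is
\[
d\Big(\Gamma\otimes\Id-\diag\big((d-1)\gamma_j\langle\sG,v_j^{d-2}\rangle\big)\Big).
\]
For $a,b,a',b'$ orthogonal to $v_i$ and $v_j$,
\[
\langle v_i^{d-2}\vee a\vee b,\ v_j^{d-2}\vee a'\vee b'\rangle=\tbinom d2^{-1}R_{ij}^{d-2}\langle a\vee b,a'\vee b'\rangle .
\]
So the random blocks are jointly GOE with covariance $\Sigma$, and Section~\ref{sec:rmt} applies.

For $\lambda\in\Spec(d\bH)$, test the spectral distribution of $d\bH$ against $(\eta/2-|\cdot-\lambda|)_+$. The integral is positive and continuous on the compact set of admissible $(\gamma,R,\lambda)$. The convergence of the means is uniform on this set by equicontinuity. By concentration and interlacing, with probability $1-e^{-cN^2}$ the matrix $H(x)$ has an eigenvalue within $\eta/2$ of every such $\lambda$.

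On the event $\|\sG\|_{\rm op}\le C$, the eigenvalues of $H(x)$ are Lipschitz in $x$. A union bound over a net of $e^{CN}$ points completes the proof.

\section{Proof of Lemma~\ref{lem:chi}}\label{app:chi}

If $\gamma_j=0$, then $\bH$ has a zero row. Hence $D_\gamma$ is invertible. The matrix $Z=Z(0)$ is real and symmetric, because $\bH^{-1}$ is a norm limit of real polynomials in $\bH$. By \eqref{eq:dyson},
\[
Z^{-1}+D_\gamma\oS[Z]D_\gamma=\Gamma .
\]
Multiplying on the right by $D_\gamma^{-1}$ gives \eqref{eq:chi}.

Put $\Omega=Z'(0)=(\mathrm{id}\otimes\varphi)\bH^{-2}\succ0$. Differentiating \eqref{eq:dyson} gives $\Omega=Z^2+\chi^\top\oS[\Omega]\chi$. Since $Z^2\succ0$, this proves \eqref{eq:stable}.

Here and below we use the norm
\[
|Y|_\Omega=\|\Omega^{-1/2}Y\Omega^{-1/2}\|_{\rm op}.
\]
By the Schur product theorem, $Y\mapsto\chi^\top\oS[Y]\chi$ preserves the semidefinite order. Hence
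\begin{equation}\label{eq:contr}
|\chi^\top\oS[Y]\chi|_\Omega\le\rho|Y|_\Omega\qquad\text{for symmetric }Y.
\end{equation}
The derivative in $Z$ of the equation for $Z$ is $Y\mapsto-Z^{-1}(Y-\chi^\top\oS[Y]\chi)Z^{-1}$, which is invertible by \eqref{eq:contr}. Since $Z$ is continuous in $(\gamma,R)$, the implicit function theorem shows that it is smooth.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\eps=\sqrt{n/N}$ and $P=P_E$. On $\K$, the matrices $\chi^{\pm1}$ and $\Omega^{\pm1}$ are bounded, $\chi$ is Lipschitz, and $\rho$ is bounded away from $1$.

\subsection{The noise on the explored subspace}

Let $Y_t=\Sym^{d-1}E_t\ominus\Sym^{d-1}E_{t-1}$. Define a linear map $J:\Sym^{d-1}E\to\R^N$ by
\begin{equation}\label{eq:J}
J\tau=P_{E_t^\perp}\langle\sG,\tau\rangle\qquad\text{for }\tau\in Y_t,\quad 0\le t\le\ell .
\end{equation}
Its range is orthogonal to $E_0$. For $v\in E$, define an operator on $\R^N$ by
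\[
\oA_vy=(d-1)J(v^{d-2}\vee Py).
\]

\begin{lemma}\label{lem:rep}
If $n\le cN$, the following holds with probability at least $1-e^{-n}$. For all $\tau,\tau'$ that are symmetric products of $d-1$ vectors in the unit ball of $E$, and all $v$ in this ball,
\begin{align}
\langle J\tau,J\tau'\rangle&=\tfrac1d\langle\tau,\tau'\rangle+O(\eps),\label{eq:iso}\\
\langle\sG,v^{d-1}\rangle&=Jv^{d-1}+\oA_v^*v+O(\eps).\label{eq:rep}
\end{align}
\end{lemma}
\begin{proof}
Choose an orthonormal basis of $E$ step by step along the chain $(E_t)$. It identifies $E$ with $\R^n$ and provides orthonormal monomial bases of the symmetric powers.

Observing the contractions with vectors of $E_t$ is the same as observing the projection of $\sG$ onto $O_t=\Sym^{d-1}E_t\vee\R^N$. This space is spanned by the monomials with at most one factor in $E_t^\perp$. Therefore
\[
O_t\ominus O_{t-1}=I_t\oplus(Y_t\vee E_t^\perp),
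\]
where $I_t\subseteq\Sym^dE_t$ is spanned by the monomials with at least two factors in $E_t\ominus E_{t-1}$. Given the past, the projection of $\sX$ onto this space is standard Gaussian, by Section~\ref{sec:gauss}. This has two consequences.

First, let $\mathcal N$ be the projection of $\sG$ onto $\bigoplus_tI_t$. Its monomial coordinates are independent centred Gaussians of variance $0$ or $1/N$, according to a nonrandom pattern. Lemma~\ref{lem:net} gives $\|\mathcal N\|_{\rm op}=O(\eps)$.

Second, for $\tau,\tau'\in Y_t$ and $y,y'\in E_t^\perp$ we have $\langle\tau\vee y,\tau'\vee y'\rangle=\frac1d\langle\tau,\tau'\rangle\langle y,y'\rangle$. So, given the past, $J$ maps the basis monomials of $Y_t$ to independent centred Gaussian vectors with covariance $P_{E_t^\perp}/(dN)$. Add to them auxiliary independent Gaussian vectors with covariance $P_{E_t}/(dN)$. This defines a map $J'$ such that the matrix of $J+J'$ has independent $\mathcal N(0,1/(dN))$ entries. By Bernstein's inequality, Lemma~\ref{lem:net} applies to the multilinear form
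\[
\langle(J+J')\tau,(J+J')\tau'\rangle-\tfrac1d\langle\tau,\tau'\rangle .
\]
It also applies to $\langle y,J'\tau\rangle$ with $y\in E$, whose coefficients are independent centred Gaussians of variance at most $1/N$. Since $J'$ takes values in $E$, we get $J'\tau=O(\eps)$, and \eqref{eq:iso} follows.

Finally, for $y\in\R^N$, the component of $y^d$ in $Y_t\vee E_t^\perp$ is $d\,P_{Y_t}(Py)^{d-1}\vee P_{E_t^\perp}y$. Summing over $t$ gives
\[
\langle P_{O_\ell}\sG,y^d\rangle=\langle\mathcal N,y^d\rangle+d\,\langle y,J(Py)^{d-1}\rangle .
\]
Take the gradient at $y=v\in E$ and divide by $d$. Since $v^{d-1}\vee\R^N\subseteq O_\ell$, this yields \eqref{eq:rep}.
\end{proof}

The rest of the proof is deterministic, on the event of Lemma~\ref{lem:rep}. By homogeneity, the lemma extends to bounded vectors. Let $J[V]$ have columns $Jv_j^{d-1}$, and let $\oA_VY$ have columns $\oA_{v_j}y_j$. We have
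\[
(d-1)\langle v^{d-2}\vee y,w^{d-2}\vee y'\rangle=\langle v,w\rangle^{d-2}\langle y,y'\rangle+(d-2)\langle v,w\rangle^{d-3}\langle v,y'\rangle\langle y,w\rangle .
\]
Together with \eqref{eq:iso}, this gives, for bounded $v,w\in E$, bounded $V\in E^r$ and any $Y\in\R^{N\times r}$,
\begin{align}
\oA_v^*Jw^{d-1}&=\tfrac{d-1}d\langle v,w\rangle^{d-2}w+O(\eps),\label{eq:ons}\\
(\oA_VY)^\top(\oA_VY)&=\tfrac{d-1}d(V^\top V)^{\odot(d-2)}\odot(Y^\top PY)+O\big(\|V^\top Y\|^2+\eps\|Y\|^2\big).\label{eq:gram}
\end{align}

\subsection{Control of the defect}

For an explored point $x$ with pair in $\K$, define its \emph{defect} $W$ and an operator $\oC$ on $\R^{N\times r}$ by
\[
W=V-\big(\sB[V]+J[V]\big)\chi,\qquad \oC Y=\oA_V(Y\chi^\top).
\]
Both are bounded, and $\oC^*W=(\oA_V^*W)\chi$. Each $\oA_v^*$ vanishes on $E_0\supseteq\U$. Hence \eqref{eq:ons} gives $\oA_V^*V=\oA_V^*W+V\oS[\chi]+O(\eps)$. By \eqref{eq:rep},
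\[
\sT[V]=(V-W)\chi^{-1}+\oA_V^*W+V\oS[\chi]+O(\eps).
\]
Using \eqref{eq:chi}, we obtain
\begin{equation}\label{eq:key}
F(x)\chi=-(\Id-\oC^*)W+O(\eps).
\end{equation}

\begin{lemma}\label{lem:volterra}
If $\eps$ is small enough, depending only on $\K$ and $d$, then $\|(\Id-\oC)^{-1}\|_{\rm op}\le C$.
\end{lemma}
\begin{proof}
Decompose $\R^N$ into the layers $\Lambda_t=E_t\ominus E_{t-1}$ for $0\le t\le\ell$, and $\Lambda_{\ell+1}=E^\perp$. If $y\in\Lambda_t$ with $t\le\ell$, then $v^{d-2}\vee y$ is orthogonal to $\Sym^{d-1}E_{t-1}$. By \eqref{eq:J}, $\oA_vy$ is orthogonal to $E_t$. Also $\oA_v$ vanishes on $\Lambda_{\ell+1}$. Thus $\oC$ is strictly triangular:
\begin{equation}\label{eq:tri}
\oC(\Lambda_t^r)\subseteq\bigoplus_{s>t}\Lambda_s^r .
\end{equation}

Use the Hilbert norm $\|Y\|_\Omega^2=\Tr(\Omega Y^\top Y)$, for which the spaces $\Lambda_t^r$ are still orthogonal. The map $\oS$ is self-adjoint for the trace pairing, so \eqref{eq:stable} gives
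\[
\Tr\big(\Omega\,\oS[\chi Y^\top PY\chi^\top]\big)=\Tr\big(\chi^\top\oS[\Omega]\chi\,Y^\top PY\big)\le\rho\|Y\|_\Omega^2 .
\]
By \eqref{eq:gram},
\begin{equation}\label{eq:almost}
\|\oC Y\|_\Omega^2\le(\rho+C\eps)\|Y\|_\Omega^2+C\|V^\top Y\|^2 .
\end{equation}

Give the index $t$ the mass $\|P_{\Lambda_t}V\|^2$. The total mass is $r$. For $\mu\in(0,1)$, partition $\{0,\dots,\ell+1\}$ into $b=O(r/\mu)$ intervals, each of which is a singleton or has mass at most $\mu$. To do this, isolate the indices of mass greater than $\mu/2$ and cut the remaining stretches greedily.

With respect to this partition, $\oC$ is block triangular. The diagonal block of a singleton is zero by \eqref{eq:tri}. If $Y$ is supported on an interval of mass at most $\mu$, then $\|V^\top Y\|^2\le\mu\|Y\|^2$. By \eqref{eq:almost}, the diagonal block of such an interval has squared norm at most $\rho+C\eps+C\mu$. Fix $\mu$ and $\eps$ so small that this is at most $(1+\rho)/2$.

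Write $\Id-\oC=\mathsf D-\mathsf N$, with $\mathsf D$ block diagonal and $\mathsf N$ strictly block triangular. Both $\mathsf D^{-1}$ and $\mathsf N$ are bounded, and
\[
(\Id-\oC)^{-1}=\sum_{j<b}(\mathsf D^{-1}\mathsf N)^j\mathsf D^{-1}.
\]
The bound on $b$ does not depend on $\ell$, $n$ or $N$.
\end{proof}

Lemma~\ref{lem:volterra} and \eqref{eq:key} give
\begin{equation}\label{eq:W}
\|W\|\le C(\|F(x)\|+\eps).
\end{equation}
Since $\sB[V]=\sB[M]$, projecting the definition of $W$ onto $\U$ and $\U^\perp$ yields
\begin{equation}\label{eq:fixed}
M=\sB[M]\chi+O(\|W\|),\qquad V-M=J[V]\chi+O(\|W\|).
\end{equation}
Take Gram matrices in the second relation and use \eqref{eq:iso}. This proves \eqref{eq:main1}.

\subsection{Comparison of two explored points}

\begin{lemma}\label{lem:compare}
Let $R\succeq0$ and $\chi$ satisfy \eqref{eq:stable}, and let $\eps\le\eta\le1$. Let $V,V'\in E^r$ have Gram matrices $R+O(\eta)$, and put $Q=V^\top V'$. Then
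\begin{equation}\label{eq:overlap}
\big|\tfrac1d\chi^\top\big(R^{\odot(d-1)}-Q^{\odot(d-1)}\big)\chi\big|_\Omega\le\rho|R-Q|_\Omega+O(\eta).
\end{equation}
If moreover $V=M+J[V]\chi+O(\eta)$ and $V'=M+J[V']\chi+O(\eta)$ for one $M\in\U^r$, then $\|V-V'\|=O(\eta)$.
\end{lemma}
\begin{proof}
Write $\tilde R=V^\top V$. We have
\[
\tilde R^{\odot(d-1)}-Q^{\odot(d-1)}=\sum_{j=0}^{d-2}G_j\odot(\tilde R-Q),\qquad G_j=\tilde R^{\odot j}\odot Q^{\odot(d-2-j)}.
\]
The matrix $G_j$ is the cross-Gram matrix of the families $(v_i^{d-2})_i$ and $(v_i^{j}\otimes(v_i')^{d-2-j})_i$. Both families have Gram matrix $R^{\odot(d-2)}+O(\eta)$.

For any square matrix $Y$, the inequality $|Y|_\Omega\le1$ is equivalent to $\left(\begin{smallmatrix}\Omega&Y\\Y^\top&\Omega\end{smallmatrix}\right)\succeq0$. Take the Hadamard product of this block matrix with the joint Gram matrix of the two families. Sum over $j$, divide by $d$, and apply the congruence by $\diag(\chi,\chi)$. The result is positive semidefinite, and its diagonal blocks are at most $(\rho+O(\eta))\Omega$. So its off-diagonal block $\frac1d\chi^\top(\sum_jG_j\odot Y)\chi$ has $|\cdot|_\Omega$-norm at most $\rho+O(\eta)$. This proves \eqref{eq:overlap}.

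Under the additional hypothesis, \eqref{eq:iso} gives
\[
R-Q=\tfrac1d\chi^\top\big(R^{\odot(d-1)}-Q^{\odot(d-1)}\big)\chi+O(\eta).
\]
By \eqref{eq:overlap}, $R-Q=O(\eta)$. Hence $\Delta=V'-V$ satisfies $V^\top\Delta=O(\eta)$ and $\|\Delta\|^2=O(\eta)$. Expanding $J[V+\Delta]$ now gives $\Delta=(\oA_V\Delta)\chi+O(\eta)$. By \eqref{eq:gram}, the Gram matrix of $(\oA_V\Delta)\chi$ is $\chi^\top\oS[\Delta^\top\Delta]\chi+O(\eta^2)$. By \eqref{eq:contr},
\[
\|\Delta\Omega^{-1/2}\|_{\rm op}\le\sqrt\rho\,\|\Delta\Omega^{-1/2}\|_{\rm op}+O(\eta),
\]
which proves the second claim.
\end{proof}

Let $\eta$ be the sum in parentheses in \eqref{eq:main2}. We may assume $\eta\le1$, since $\|x-x'\|$ is bounded. By \eqref{eq:W}, \eqref{eq:fixed} and the Lipschitz property of $\chi$, Lemma~\ref{lem:compare} applies to $x$ and $x'$. This proves \eqref{eq:main2}.

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

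For part (2), take a compact regular neighbourhood of $\theta$ on which $\|\Psi\|$ is bounded below. Pad the algorithm to size $\lfloor cN\rfloor$ and apply \eqref{eq:main1}.

For part (1), fix the number of iterations. Consider any local algorithm such that $E_0$ contains the columns of $\Xi$ and $E$ contains those of the iterates. Work on the event of Lemma~\ref{lem:rep}, and let $O_t$ allow constants depending on $t$. We claim that
\begin{equation}\label{eq:se}
(V^t)^\top V^t=R+O_t(\eps),\qquad P_\U V^t=M+O_t(\eps),\qquad V^{t+1}=M+J[V^t]\chi+O_t(\eps).
\end{equation}
The first two relations hold for $t=0$. Suppose that they hold at time $t$, and that all three hold at earlier times. Then
\[
\oA_{V^t}^*V^t=V^{t-1}K_t+O_t(\eps).
\]
Indeed, for $t=0$ the left side vanishes because $V^0\in E_0^r$. For $t\ge1$, use the third relation at time $t-1$ and \eqref{eq:ons}. By \eqref{eq:rep},
\[
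V^{t+1}=\sB[V^t]\chi+J[V^t]\chi+O_t(\eps).
\]
The first equation of \eqref{eq:system} gives $\sB[V^t]\chi=M+O_t(\eps)$, which proves the third relation. The second equation of \eqref{eq:system} and \eqref{eq:iso} then give the first two at time $t+1$.

Put $Q_t=(V^t)^\top V^{t+1}$. By \eqref{eq:se} and \eqref{eq:iso},
\[
R-Q_{t+1}=\tfrac1d\chi^\top\big(R^{\odot(d-1)}-Q_t^{\odot(d-1)}\big)\chi+O_t(\eps).
\]
Hence \eqref{eq:overlap} gives $\|V^{t+1}-V^t\|^2\le C\rho^t+O_t(\eps)$, and so
\begin{equation}\label{eq:ampfixed}
V^t=M+J[V^t]\chi+O(\rho^{t/2})+O_t(\sqrt\eps).
\end{equation}
Normalizing the columns changes $V^t$ by $O_t(\eps)$. Thus $\theta(x^t)=\theta+O_t(\eps)$, and the defect of $x^t$ is $O(\rho^{t/2})+O_t(\sqrt\eps)$. By \eqref{eq:key}, the same bound holds for $F(x^t)$. Take $t=\lceil C\log(1/\delta)\rceil$, and then pad the algorithm so that $\eps$ is a sufficiently small constant.

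\begin{remark}\label{rem:general}
Replace \eqref{eq:amp} by $V^{t+1}=M+(\sG[V^t]-V^{t-1}K_t)\chi$. This is also a local algorithm, since $\sB$ is known. The proof of \eqref{eq:se} and \eqref{eq:ampfixed} then uses only \eqref{eq:stable} and the second equation of \eqref{eq:system}. So these two conclusions hold for any $(R,M,\chi)$ with those two properties.
\end{remark}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Near $\theta$, nondegeneracy gives $\|\theta'-\theta\|\le C\|\Psi(\theta')\|$. Therefore, on the event of Theorem~\ref{thm:main}, explored points with statistics in a fixed neighbourhood of $\theta$ satisfy
\begin{equation}\label{eq:errorbound}
\|x-x'\|\le C\big(\|F(x)\|+\|F(x')\|+\eps\big).
\end{equation}
All algorithms below are padded so that $\eps$ is a small constant. We work on the event $\|\sG\|_{\rm op}\le C$. In normal coordinates around the points considered, the first three derivatives of $L$ are then bounded in operator norm by a constant $b$. Let $x_\delta$ be the point given by Theorem~\ref{thm:dichotomy}(1).

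\subsection{Invertibility of the Hessian}

We first note that a local algorithm can find extreme directions of $H=\nabla^2L(x_\delta)$. One multiplication by $H$ adds at most $r$ dimensions to the explored space. Let $g$ be an independent standard Gaussian tangent vector, and put $m=\lfloor\eps^2N/(8r)\rfloor$. Let $y$ and $y'$ be the normalizations of
\[
\big(\Id-H^2/(2b)^2\big)^mg\qquad\text{and}\qquad\big(\Id-H/(2b)\big)^mg .
\]
For each $c'>0$, the component of $g$ along a given eigenvector of $H$ exceeds $e^{-c'N}\|g\|$ in absolute value w.o.p. Hence, for each fixed $a>0$, w.o.p.
\begin{equation}\label{eq:filter}
\|Hy\|\le\min_{\lambda\in\Spec H}|\lambda|+a,\qquad\langle y',Hy'\rangle\le\lambda_{\min}(H)+a/8 .
\end{equation}
The points $\exp_{x_\delta}(sy)$ and $\exp_{x_\delta}(sy')$ are explored by the extended algorithm, for every $s$.

Suppose that $H$ has an eigenvalue in $[-a,a]$. For small $s>0$, the point $x'=\exp_{x_\delta}(sy)$ satisfies $\|x'-x_\delta\|\ge s/2$ and $\|F(x')\|\le C(\delta+as+s^2)$. By \eqref{eq:errorbound},
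\[
s\le C(\delta+as+s^2+\eps),
\]
where $C$ does not depend on $a,s,\delta,\eps$. This is false if we choose first $a$ and $s$ small, and then $\delta$ and $\eps$ small. So there is $a>0$ such that, for every small $\delta$, w.o.p.\ $\|H^{-1}\|_{\rm op}\le1/a$.

\subsection{Existence and uniqueness}

Let $f=L\circ\exp_{x_\delta}$. On a ball of radius $a'>0$ independent of $\delta$, we have $\|\nabla^2f-H\|_{\rm op}\le a/2$. Fix $\delta$ small enough. Then $w\mapsto w-H^{-1}\nabla f(w)$ is a $\frac12$-contraction of this ball into itself. Its fixed point $\hat w=O(\delta)$ is a zero of $\nabla f$, and $\|\nabla f(w)\|\ge\frac a2\|w-\hat w\|$ on the ball. Put $\hat x_\theta=\exp_{x_\delta}(\hat w)$, and define it arbitrarily when the construction fails. It is critical, and its Hessian has no eigenvalue in $[-a/3,a/3]$.

Merge an arbitrary algorithm of size at most $cN$ with the one that computes $x_\delta$. If $c$ is small, \eqref{eq:errorbound} places every explored point that realizes $\theta$ to accuracy $c$ inside the ball. This proves part (2).

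Applying part (2) to $x_{\delta'}$ shows that $\|\hat x_\theta-x_{\delta'}\|\le C\delta'$ w.o.p.\ for every small $\delta'$. The Borel--Cantelli lemma now gives $\theta(\hat x_\theta)\to\theta$, which completes part (1).

\subsection{Local minima}

If $\bH\not\succ0$, then $\bH$ has negative spectrum, and Proposition~\ref{prop:bulk} shows that w.o.p.\ $\hat x_\theta$ is not a local minimum. Assume now that $\bH\succ0$, so that $Z(0)\succ0$.

For each triple near $\theta$, let $\tilde Z\succ0$ be the unique solution of $\tilde Z\Gamma\tilde Z=d(R-M^\top M)$, and put $\tilde\chi=D_\gamma\tilde Z$. These matrices are smooth functions of the triple, and $\tilde\chi$ satisfies the second equation of \eqref{eq:system} by construction. At $\theta$ we have $\tilde\chi=\chi$. So near $\theta$, the matrix $\tilde\chi$ satisfies \eqref{eq:stable} with a slightly larger $\rho$.

By \eqref{eq:rep}, $\langle\sG,v^d\rangle=d\langle v,Jv^{d-1}\rangle+O(\eps)$ for unit $v\in E$. The last term in the definition of $L_\infty$ is $-\Tr(\Gamma\tilde Z)$, and $d\Tr(\tilde Z^{-1}(R-M^\top M))=\Tr(\Gamma\tilde Z)$. Expanding the square below with \eqref{eq:iso}, we find that explored points with statistics near $\theta$ satisfy
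\begin{equation}\label{eq:square}
L(x)=L_\infty(\theta(x))+\frac d2\big\|(V-M-J[V]\tilde\chi)\tilde Z^{-1/2}\big\|^2+O(\eps),
\end{equation}
where $M$, $\tilde\chi$ and $\tilde Z$ are evaluated at $\theta(x)$. By \eqref{eq:W} and \eqref{eq:fixed}, for every small $\delta$ both $L(x_\delta)$ and $L(\hat x_\theta)$ equal $L_\infty(\theta)+O(\delta+\eps)$.

Suppose that $\theta$ is a local minimum of $L_\infty$ but $\hat x_\theta$ is not a local minimum of $L$. Then $\lambda_{\min}(\nabla^2L(x_\delta))\le-a/4$ for small $\delta$. By \eqref{eq:filter}, the explored point $x'=\exp_{x_\delta}(sy')$ has
\[
L(x')\le L_\infty(\theta)-as^2/16+O(s^3+\delta+\eps).
\]
But \eqref{eq:square} gives $L(x')\ge L_\infty(\theta)-O(\eps)$. Choosing $s$ small, and then $\delta$ and $\eps$ small, gives a contradiction.

Conversely, suppose that $\theta$ is not a local minimum of $L_\infty$. Fix $\theta'$ close to $\theta$ with $L_\infty(\theta')<L_\infty(\theta)$. Run the iteration of Remark~\ref{rem:general} for $\theta'$ and its matrix $\tilde\chi$, merged with the one that computes $x_\delta$. For enough iterations and small $\eps$, \eqref{eq:ampfixed} and \eqref{eq:square} give an explored point $x'$ with $L(x')=L_\infty(\theta')+O(\delta)$. Lemma~\ref{lem:compare} gives $\|x'-\hat x_\theta\|=O(\|\theta'-\theta\|+\delta)$. For small $\delta$ we have $L(x')<L(\hat x_\theta)$.

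If $\hat x_\theta$ were a local minimum, its Hessian would be at least $a/3$. It would then minimize $L$ on a ball whose radius depends only on $a$ and $b$. This ball contains $x'$ when $\theta'$ is close enough to $\theta$, which is a contradiction.

\section{Proof of Proposition~\ref{prop:hidden}}\label{app:hidden}

The operator $\bH$ is block diagonal. Its last block is invertible because $\mu_d>2\sqrt{(d-1)/d}$, so $\theta$ is regular. By \eqref{eq:stable} for that block, $\chi_{rr}^2/d<1/(d-1)$. The second equation of \eqref{eq:system} would require $\chi_{rr}^2/d=1$. Thus $\Psi(\theta)\ne0$.

Realize the first $r-1$ components to accuracy $\delta/2$ by \eqref{eq:amp}, with an explored space $E$ of bounded dimension. Take $E=\U$ if $r=1$. Conditionally on this run, $\sX$ is standard Gaussian on the monomials with at least two factors in $E^\perp$.

Let $v_r$ maximize $\langle\sG,v^d\rangle$ on the unit sphere of $E^\perp$, and let $\gamma_r$ be the maximum. Then $\gamma_r\to\mu_d$ in probability. Appending this component does not change the first $r-1$ columns of $F$. The last column is $P_E\langle\sG,v_r^{d-1}\rangle$. Given the run and the restriction of $\sG$ to $E^\perp$, this is a centred Gaussian vector with covariance $P_E/(dN)$. It therefore tends to zero in probability.

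\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

(1) For a solution, put $Q=M^\top M$ and $q=\lambda_{\max}(R^{-1}Q)<1$. The second equation of \eqref{eq:system} gives
\[
\chi^\top\oS[R]\chi=(d-1)(R-Q)\succeq(d-1)(1-q)R .
\]
By \eqref{eq:contr}, $(d-1)(1-q)<1$. That is, $q>\frac{d-2}{d-1}$.

Since $0\preceq Q\preceq qR$, the Schur product theorem gives $Q^{\odot(d-1)}\preceq q^{d-1}R^{\odot(d-1)}$. By the first equation of \eqref{eq:system},
\[
Q=\chi^\top\sB[M]^\top\sB[M]\chi\preceq\sigma(\sB)^2\chi^\top Q^{\odot(d-1)}\chi\preceq d\,\sigma(\sB)^2q^{d-1}(R-Q).
\]
Testing on $w\neq0$ with $Qw=qRw$ gives $1\le d\,\sigma(\sB)^2q^{d-2}(1-q)$. The function $dq^{d-2}(1-q)$ decreases strictly from $\beta_*^{-2}$ to $0$ on $[\frac{d-2}{d-1},1]$. Hence $\sigma(\sB)>\beta_*$.

(2) For $r=1$, the relation $\gamma=\chi^{-1}+\frac{d-1}d\chi$ is a bijection between regular weights and numbers $\chi$ with $0<\chi^2<\frac d{d-1}$. By part (1), a solution has $M=\sqrt q\,e$ with $q>0$ and $\|e\|=1$. The system becomes
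\[
\langle\sB,e^{d-1}\rangle=\lambda e,\qquad\lambda q^{(d-2)/2}\chi=1,\qquad\chi^2=d(1-q).
\]
The constraint on $\chi$ means $\frac{d-2}{d-1}<q<1$. Eliminating $\chi$ gives $d\lambda^2q^{d-2}(1-q)=1$. This equation has one root in that interval if $|\lambda|>\beta_*$, and none otherwise. Finally, the largest $|\lambda|$ is $\max_{\|e\|=1}|\langle\sB,e^d\rangle|=\|\sB\|_{\rm op}$.

(3) Write $\gamma=tg$. Near $(g,R)=(\beta,R_{uu})$, the operator $t^{-2}\bH$ is $D_gR^{\odot(d-1)}D_g\otimes1+O(1/t)$, so it is positive for large $t$. The matrix $t\chi$ extends smoothly in $(g,R,1/t)$ to $1/t=0$, where it equals $(D_gR^{\odot(d-1)})^{-1}$. At $1/t=0$, the system for $t\sB$ is equivalent to
\[
\sB[M]=MD_gR^{\odot(d-1)},\qquad R=M^\top M .
\]
These are the critical point equations of the noiseless problem in $\U$, and $g=\beta$, $m_j=u_j$ solves them.

At this exact fit, the Hessian of the noiseless loss is the Gram matrix of the differential of $(g,M)\mapsto\sum_jg_jm_j^d$. For linearly independent spikes and $d\ge3$, the tensors $u_i^{d-1}\vee u_j$ are linearly independent. Hence the differential is injective, and the Jacobian of the limiting system is invertible. The implicit function theorem completes the proof.

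\begin{thebibliography}{BMMN19}

\bibitem[ABC13]{ABC13}
A.~Auffinger, G.~Ben Arous, and J.~\v{C}ern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 66(2):165--201, 2013.

\bibitem[AGZ10]{AGZ10}
G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem[BGP24]{BGP24}
G.~Ben Arous, C.~Gerbelot, and V.~Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. arXiv:2410.18162, 2024.

\bibitem[BM11]{BM11}
M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57(2):764--785, 2011.

\bibitem[BMMN19]{BMMN19}
G.~Ben Arous, S.~Mei, A.~Montanari, and M.~Nica. The landscape of the spiked tensor model. \emph{Comm. Pure Appl. Math.}, 72(11):2282--2330, 2019.

\bibitem[Bol14]{Bol14}
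E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325(1):333--366, 2014.

\bibitem[CMW20]{CMW20}
M.~Celentano, A.~Montanari, and Y.~Wu. The estimation error of general first order methods. In \emph{Conference on Learning Theory}, 2020.

\bibitem[EMS21]{EMS21}
A.~El Alaoui, A.~Montanari, and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 49(6):2922--2960, 2021.

\bibitem[GCC22]{GCC22}
J.~H. de~Morais Goulart, R.~Couillet, and P.~Comon. A random matrix perspective on random tensors. \emph{J. Mach. Learn. Res.}, 23(264):1--36, 2022.

\bibitem[HS23]{HS23}
B.~Huang and M.~Sellke. Optimization algorithms for multi-species spherical spin glasses. arXiv:2308.09672, 2023.

\bibitem[HS25]{HS25}
B.~Huang and M.~Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.

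\bibitem[JLM20]{JLM20}
A.~Jagannath, P.~Lopatto, and L.~Miolane. Statistical thresholds for tensor PCA. \emph{Ann. Appl. Probab.}, 30(4):1910--1933, 2020.

\bibitem[MR14]{MR14}
A.~Montanari and E.~Richard. A statistical model for tensor PCA. \emph{Advances in Neural Information Processing Systems}, 27, 2014.

\bibitem[MS17]{MS17}
J.~A. Mingo and R.~Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.

\bibitem[MW22]{MW22}
A.~Montanari and Y.~Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.

\bibitem[Opt26]{Opt26}
Optimal observation time and query complexity for spherical tensor PCA. Preprint, arXiv:2612.43030.

\bibitem[QD25]{QD25}
Y.~Qi and A.~Decurninge. Statistical limits in random tensors with multiple correlated spikes. arXiv:2503.03356, 2025.

\bibitem[Rin62]{Rin62}
J.~R. Ringrose. Super-diagonal forms for compact linear operators. \emph{Proc. London Math. Soc. (3)}, 12:367--384, 1962.

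\bibitem[SER18]{SER18}
M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{Symposium on Theory of Computing}, 2018.

\bibitem[SGC24]{SGC24}
M.~E.~A. Seddik, M.~Guillaud, and R.~Couillet. When random tensors meet random matrices. \emph{Ann. Appl. Probab.}, 34(1A):203--248, 2024.

\bibitem[SGG23]{SGG23}
M.~E.~A. Seddik, J.~H. de~Morais Goulart, and M.~Guillaud. Hotelling deflation on large symmetric spiked tensors. arXiv:2304.10248, 2023.

\bibitem[SKUZ19]{SKUZ19}
S.~Sarao Mannelli, F.~Krzakala, P.~Urbani, and L.~Zdeborov\'a. Passed \& spurious: descent algorithms and local minima in spiked matrix-tensor models. arXiv:1902.00139, 2019.

\bibitem[Sub17]{Sub17}
E.~Subag. The complexity of spherical $p$-spin models: a second moment approach. \emph{Ann. Probab.}, 45(5):3385--3450, 2017.

\end{thebibliography}

\end{document}
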